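# Gradient Consensus Can Replace the Server: The Critical Learning Rate of Federated Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how much stability independent reinforcement learning agents gain by exchanging policy gradients. We measure stability on a two-action Gaussian bandit by the critical learning rate, the supremum of the constant learning rates that give logarithmic regret. For $m$ agents running the consensus-based periodic averaging method of Xu et al., we prove that every finite averaging period multiplies the critical learning rate by exactly $m$. The same factor is attained without a server, on every connected graph, once the number $E$ of local interactions reaches $m/(\epsilon\,\mathrm{cut}(G))$. Here $\epsilon$ is the interaction step size and $\mathrm{cut}(G)$ is the edge connectivity. On a ring, the gain without a server is $\Theta(\min\{m,1+\epsilon E\})$, although the gradient variance falls only by a factor $O(\sqrt{1+\epsilon E})$. On every graph, the gain lies between $1/h$ and $30/h^2$, where $h$ is the largest self-weight of the consensus matrix, and both orders are attained.

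**Index Terms**—Independent Reinforcement Learning, Federated Learning, Consensus Algorithm, Critical Learning Rate, Regret

## I. Introduction

In independent reinforcement learning (IRL), each agent collects samples with its own current policy. A few unlucky rewards can make that policy nearly deterministic on a poor action, after which the agent almost stops exploring. Xu, Li, Zhao and Zhang [1], [2] observed in simulation that federated learning (FL) makes IRL more stable. To save communication, their method contacts the server only every $\tau$ iterations. In each iteration, the agents run $E$ steps of the consensus algorithm [3] on their *gradients*. The analysis in [1] bounds the average gradient norm in terms of the algebraic connectivity $\mu_2$ of the network. Such a bound cannot detect the failure just described, because a nearly deterministic policy has a small gradient whether it is good or bad.

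For a single agent, this failure is well studied. Softmax policy gradient solves stochastic bandits with small learning rates [4], and converges almost surely with any constant one [5]. However, Baudry et al. [6] found a sharp threshold for two actions. Below it the expected regret is logarithmic, and above it the regret can be polynomial. Later work treats diffusion models and more actions [7]–[9]. This threshold gives a precise meaning to stability and suggests a question about the method of [1]: *by what factor does gradient consensus raise the threshold, and can it do the whole job of the server?*

To our knowledge, this question has not been studied. Analyses of federated and decentralized policy gradient, such as [10], [11], average parameters and prove convergence rates. The closest idea is due to Vogels et al. [12], who explain the larger learning rates of decentralized stochastic gradient descent by variance reduction among an effective number of neighbors. Takezawa et al. [13] also replace the spectral gap by a quantity involving the whole spectrum. Cooperative bandit algorithms such as [14] gossip reward statistics and use confidence bounds, so they face no such threshold.

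We show that neither $\mu_2$ nor variance reduction predicts the answer. On a ring with fixed $\epsilon$, order $m$ interactions are necessary and sufficient to match the stability of a server, whereas averaging the gradients accurately takes order $m^2$. On a general graph, a sufficient number of interactions is given by the minimum cut. Our proofs borrow the regret decomposition and the use of exponential potentials from [6] (see also [7, Proposition 2]). The lower bounds use a standard change of measure, as in [15]. The new ingredients are a Lyapunov function for the whole network, an inequality relating it to cuts, and an analysis of how a group of wrong agents grows.

Section II sets up the problem. Section III states the regret bounds, Section IV evaluates them for specific topologies, and Section V concludes. All proofs of the theorems are in the Appendix.

## II. System Model and Problem Formulation

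There are $m\ge2$ agents, each facing an independent copy of a bandit with two actions. The mean reward of action 1 exceeds that of action 2 by $\Delta>0$. An agent with parameter $\theta\in\mathbb R$ plays action 2 with probability $\pi_2(\theta)=1/(1+e^{\theta})$. We collect the parameters at iteration $k$ in a vector $x_k\in\mathbb R^m$, with $x_0=0$.

In each iteration, every agent draws a mini-batch of $P\ge2$ actions $a_s$ and receives rewards $Y_s$. It computes the policy gradient with the leave-one-out advantage estimate [16],

$$
g=\frac1P\sum_{s=1}^P\Big(Y_s-\frac1{P-1}\sum_{s'\ne s}Y_{s'}\Big)\,\partial_\theta\log\pi_{a_s}(\theta).\tag{1}
$$

Let $\eta>0$ be the learning rate, and let $\xi_k\in\mathbb R^m$ collect the agents' increments $\eta g$. The agents form a graph $G$ with Laplace matrix $\mathbf{La}$. Performing $E$ local interactions with step size $\epsilon$ multiplies $\xi_k$ by

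$$
M=(I-\epsilon\,\mathbf{La})^E .
$$

The method of [1], with all agents working at the same speed, is therefore

$$
x_{k+1}=\begin{cases}\frac1m\mathbf 1\mathbf 1^{\top}(x_k+M\xi_k),&\text{if }\tau\text{ divides }k+1,\\[2pt] x_k+M\xi_k,&\text{otherwise.}\end{cases}\tag{2}
$$

We allow $\tau=\infty$, which means that there is no server. The expected regret of the whole network is

$$
\mathrm{Reg}_\tau(K)=P\Delta\sum_{k=0}^{K-1}\sum_{j=1}^m\mathbb E\,\pi_2(x_{k,j}).
$$

The *critical learning rate* is the supremum of all $\eta$ for which $\mathrm{Reg}_\tau(K)=O(\log K)$. Our goal is to determine how it depends on $G$, $E$ and $\tau$.

## III. Stability of the Consensus-Based Method

We work under two assumptions.

**Assumption 1 (A1).** *The rewards are independent and Gaussian with variance $\sigma^2>0$.*

**Assumption 2 (A2).** *$G$ is connected and undirected, and $0<\epsilon<1/(2d_{\max})$, where $d_{\max}$ is the maximal degree.*

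The range of $\epsilon$ is about half of that in [1]. It makes $M$ positive definite as well as symmetric and doubly stochastic. Put

$$
\eta_0=\frac{2(P-1)\Delta}{\sigma^2},\qquad \lambda=\frac{\eta_0}{\eta}.
$$

The proofs of T1 and T3(a) below also cover $m=1$. They show that $\eta_0$ is the critical learning rate of a lone agent, which is the analogue of the threshold in [6] for the estimator (1). We define the *gain* $\Gamma_\tau$ as the critical learning rate divided by $\eta_0$.

For $x\in\mathbb R^m$, define

$$
\ell(x)=\min_j|x_j|,\qquad r(x)=\sqrt{\frac{x^\top M^{-1}x}{m}},\qquad V(x)=\frac{m\,r(x)-\mathbf 1^\top x}{2}.
$$

Call $x$ *mixed* if it has both a positive and a negative entry, and let

$$
\kappa=\inf\{V(x):\ x\text{ is mixed and }\ell(x)\ge1\}.
$$

We write $u_+=\max\{u,0\}$. Constants and $o(1)$ terms in the regret bounds may depend on every parameter except $K$ and $\tau$.

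**Theorem 1 (T1).** *Under A1 and A2, for every $\eta>0$ and $\delta>0$ there is a constant $C$ such that, for all $K\ge2$ and all $\tau$,*

$$
\mathrm{Reg}_\tau(K)\le(1+\delta)\frac{mP}{\eta}\log K+C\min\{\tau,K\}^{(1-\lambda\kappa+\delta)_+}+CK^{(1-\lambda m+\delta)_+}.\tag{3}
$$

Let $\mathrm{cut}(G)$ be the least number of edges whose removal disconnects $G$. Let $h=\max_jM_{jj}$, fix an agent $i$ with $M_{ii}=h$, and let $h'=\max_{j\ne i}M_{ij}$. Positive definiteness gives $h'<h$ and $h\ge1/m$.

**Theorem 2 (T2).** *Under A2,*

$$
\kappa\ge\max\{1/h,\ \epsilon E\,\mathrm{cut}(G)\}.
$$

**Theorem 3 (T3).** *Under A1 and A2, the following hold.*

*(a) For every $\eta>0$, as $K\to\infty$,*

$$
\mathrm{Reg}_\tau(K)\ge(1-o(1))\frac{mP}{\eta}\log K\qquad\text{and}\qquad \mathrm{Reg}_\tau(K)\ge K^{1-\lambda m-o(1)}.
$$

*(b) Let $\bar\kappa=\min\{30/h^2,\ 2/(h-h')\}$. If $\eta>\bar\kappa\eta_0$, there is $\gamma>0$ such that $\mathrm{Reg}_\tau(K)\ge\min\{\tau,K\}^{\gamma}$ whenever $\min\{\tau,K\}$ is large enough.*

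Comparing these bounds gives the main result.

**Corollary 1.** *Under A1 and A2, $\Gamma_\tau=m$ for every finite $\tau$. Without a server,*

$$
\min\big\{m,\ \max\{1/h,\ \epsilon E\,\mathrm{cut}(G)\}\big\}\ \le\ \Gamma_\infty\ \le\ \min\Big\{m,\ \frac{30}{h^2},\ \frac{2}{h-h'}\Big\}.\tag{4}
$$

*In particular, $\Gamma_\infty=m$ whenever $E\ge m/(\epsilon\,\mathrm{cut}(G))$.*

*Remarks:* The mechanism can be described informally. A state $x$ stays frozen for about $e^{\ell(x)}$ iterations, until some agent tries both actions in one mini-batch. The last term of (3) comes from frozen states in which all agents are wrong, and the server cannot repair these. The middle term comes from frozen mixed states. Since $M$ smooths every update, a sharp boundary between right and wrong agents is unlikely to form. Some agent near the boundary remains undecided and keeps exploring, and its gradients rescue its neighbors.

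The gain also determines the achievable speedup. For $\eta<\eta_0\min\{m,\kappa\}$, T1 and T3(a) give $\mathrm{Reg}_\tau(K)\sim(mP/\eta)\log K$. If $E\ge m/(\epsilon\,\mathrm{cut}(G))$, we may let $\eta$ approach $m\eta_0$. The coefficient of $\log K$ then approaches

$$
\frac{P}{P-1}\cdot\frac{\sigma^2}{2\Delta}.
$$

Up to the factor $P/(P-1)$, this is the optimal coefficient for one centralized learner that knows $\Delta$ [17]. Thus the total regret of $m$ agents without a server can be nearly that of a single optimal learner. As in the single-agent case [7], this tuning requires knowledge of $\Delta$.

Finally, the theorems give a dichotomy for the server's communication overheads, where $\tau$ may depend on $K$. If $\eta<\eta_0\min\{m,\kappa\}$, logarithmic regret needs no server round. If $\bar\kappa\eta_0<\eta<m\eta_0$, a period $\tau\le\log K$ suffices, and $\tau\le(\log K)^{O(1)}$ is necessary. In the second regime the server must therefore be contacted $K^{1-o(1)}$ times.

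## IV. Results for Specific Topologies

We now evaluate (4) analytically. The results are summarized in Table I, where the implied constants are absolute.

**Table I. Gain in the critical learning rate.**

| Setting | Gain |
|---|---|
| Any connected graph, finite $\tau$ | exactly $m$ |
| Any connected graph, no server, $E\ge m/(\epsilon\,\mathrm{cut}(G))$ | exactly $m$ |
| Ring, no server | $\Theta(\min\{m,1+\epsilon E\})=\Theta(\min\{m,h^{-2}\})$ |
| Complete graph, no server | between $1/h$ and $4/h$ |

*Ring.* Here $\mathrm{cut}(G)=2$. A row of $M$ is the law, modulo $m$, of a centered random walk with variance $2\epsilon E$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $1+4\sqrt{2\epsilon E}$ vertices. Every entry of $M$ is at most $h$, so

$$
1/h\le\tfrac43\big(1+4\sqrt{2\epsilon E}\big).
$$

Substituting in (4) gives

$$
\min\{m,\max\{1,2\epsilon E\}\}\le\Gamma_\infty\le\min\{m,\,1760(1+\epsilon E)\}.
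$$

For independent gradients of equal variance, consensus divides the variance by $1/(M^2)_{jj}$. The same Chebyshev argument with $2E$ steps bounds this factor by $\frac43(1+8\sqrt{\epsilon E})$. At $E=\lceil m/(2\epsilon)\rceil$, the gain is exactly $m$, yet the variance has fallen only by $O(\sqrt m)$. Since $\mu_2\le4\pi^2/m^2$, the factor $(1-\epsilon\mu_2)^{2E}$ in the bound of [1] is then still $1-O(1/m)$.

*Complete graph.* With $\rho=(1-\epsilon m)^E$, we have $M=\rho I+(1-\rho)\mathbf 1\mathbf 1^\top/m$. Hence $h-h'=\rho$ and $h\le2\max\{\rho,1/m\}$. It follows from (4) that

$$
1/h\le\Gamma_\infty\le\min\{m,2/\rho\}\le4/h.
$$

The two examples show that neither exponent in $1/h\le\Gamma_\infty\le30/h^2$ can be improved. The ring also shows that the condition $E\ge m/(\epsilon\,\mathrm{cut}(G))$ is tight up to a constant in the worst case.

## V. Conclusions

Periodic averaging raises the critical learning rate by exactly the number of agents. Gradient consensus alone achieves the same gain, and it can do so long before the gradients are well mixed. Our results concern two actions and Gaussian rewards, and they are asymptotic in $K$ for a fixed network. The lower bounds apply to the method (2), rather than to all cooperative algorithms. Below the threshold $E=m/(\epsilon\,\mathrm{cut}(G))$, we have determined the order of $\Gamma_\infty$ for rings and complete graphs, but (4) leaves a gap for general graphs. Closing this gap and treating more actions or states are left for future work.

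## Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### A. Preliminaries

Suppose that an agent plays action 1 exactly $P_1$ times in a mini-batch, and put $w=\frac{P_1(P-P_1)}{P(P-1)}$. The advantages in (1) sum to zero. Hence $g=0$ if $w=0$, and otherwise $g=w(\bar Y_1-\bar Y_2)$, where $\bar Y_a$ is the sample mean for action $a$. Conditionally on $w$, the increment therefore satisfies

$$
\xi\sim\mathcal N(bw,vw),\qquad b=\eta\Delta,\qquad v=\frac{\eta^2\sigma^2}{P-1},\qquad \frac{2b}{v}=\lambda .
$$

Consequently, for every real $a$,

$$
\mathbb E[e^{-\lambda a\xi}\mid w]=e^{-\lambda bw\,a(1-a)}.\tag{5}
$$

The weight $w$ takes finitely many values in $\{0\}\cup[1/P,1/2]$. Its law is the same at $\theta$ and $-\theta$, and its mean is

$$
q(\theta)=\pi_2(\theta)(1-\pi_2(\theta))\in[e^{-|\theta|}/4,\ e^{-|\theta|}].
$$

Call an agent *active* if $w>0$, and an iteration *busy* if some agent is active. At state $x$, with $\ell=\ell(x)$,

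$$
\tfrac12e^{-|x_j|}\le\mathbb P(j\text{ active})\le Pe^{-|x_j|},\qquad \tfrac12e^{-\ell}\le\mathbb P(\text{busy})\le mPe^{-\ell}.\tag{6}
$$

Write $\|x\|^2=x^\top M^{-1}x$, and let $\|\cdot\|_2$ be the Euclidean norm. The eigenvalues of $M$ lie in $(0,1]$, so $\|x\|\ge\|x\|_2$ and $r(x)\ge\ell(x)$. Also,

$$
\|x+M\xi\|^2\le\|x\|^2+2x^\top\xi+\|\xi\|_2^2,\qquad 4rV(x)=\|x-r\mathbf 1\|^2,\tag{7}
$$

where $r=r(x)$. Since $M\mathbf 1=\mathbf 1$, server averaging is the orthogonal projection onto the span of $\mathbf 1$ for the norm $\|\cdot\|$. It preserves $\mathbf 1^\top x$. Thus $N_k:=\mathbb E\,\mathbf 1^\top x_k$ satisfies

$$
N_{k+1}-N_k=b\,\mathbb E\sum_jq(x_{k,j}).\tag{8}
$$

### B. Two Lemmas

For $0<\delta\le\min\{1/(8m),1/(4\lambda m)\}$, define

$$
U(x)=\exp\big(\lambda[V(x)-\delta m\,r(x)]\big).
$$

**Lemma 1.** *Uniformly in $\tau$, the following three quantities are bounded by a constant:*

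$$
\sup_k\mathbb E\,U(x_k),\qquad \sum_{k\ge0}\mathbb E\big[e^{-\ell(x_k)}U(x_k)\big],\qquad \sum_{k\ge0}\mathbb E\big[U(x_{k+1})\,\mathbb 1\{k\text{ is busy}\}\big].
$$

*Proof.* Fix $x\ne0$. By (7) and concavity of the square root,

$$
m\,r(x+M\xi)\le mr+\frac{x^\top\xi}{r}+\frac{\|\xi\|_2^2}{2r}.
$$

Therefore

$$
\frac{U(x+M\xi)}{U(x)}\le\prod_j\exp\Big(-\lambda a_j\xi_j+\frac{\lambda\xi_j^2}{4r}\Big),\qquad a_j=\frac12-\Big(\frac12-\delta\Big)\frac{x_j}{r}.\tag{9}
$$

The factors are independent, and $|a_j|\le\sqrt m$. Given $w_j>0$, the expectation of factor $j$ converges to (5) as $r\to\infty$, uniformly in $a_j$ and $w_j$.

Suppose that $r$ is large. If $|x_j|\le(1+\delta)r$, then $a_j\in[\delta/2,1-\delta/2]$. By (5) and (6), factor $j$ has expectation at most $1-ce^{-|x_j|}$. This case includes the agent attaining $\ell$. Otherwise $|x_j|>\ell+\delta r$, and the expectation is at most $1+Ce^{-\ell-\delta r}$. Multiplying, we find $r_0$ such that

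$$
\mathbb E\,U(x+M\xi)\le(1-ce^{-\ell})U(x)\qquad\text{whenever }r(x)\ge r_0.
$$

By (5) with $a=1/2$, the function $U_0(x)=e^{-\lambda\mathbf 1^\top x/2}$ satisfies the same inequality for every $x$. On $\{r\le r_0\}$, the quantity $\mathbb E\,U(x+M\xi)$ is bounded, and $e^{-\ell}U_0(x)$ is bounded away from zero. Hence, for large $C_0$, the function $\hat U=U+C_0U_0$ satisfies

$$
\mathbb E\,\hat U(x+M\xi)\le(1-ce^{-\ell(x)})\hat U(x)\qquad\text{for all }x.\tag{10}
$$

Server averaging does not increase $\hat U$. Taking expectations and telescoping gives the first two bounds, even with $\hat U$ in place of $U$.

In an iteration that is not busy, $\xi=0$. Subtracting this contribution from (10) and using (6),

$$
\mathbb E[\hat U(x+M\xi)\mathbb 1\{\text{busy}\}]\le\mathbb P(\text{busy})\,\hat U(x)\le mPe^{-\ell}\hat U(x).
$$

The third bound follows from the second. ∎

**Lemma 2.** *For every $\eta>0$, uniformly in $\tau$,*

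$$
\mathbb E\|x_k-(\log k)\mathbf 1\|^2=o(\log^2k).
$$

*In particular, $N_k\sim m\log k$.*

*Proof.* Put $\beta=(1-2\delta)m$. Lemma 1 and Jensen's inequality give $\beta\,\mathbb E\,r(x_k)\le N_k+C$. By (8) and Jensen's inequality again,

$$
N_{k+1}-N_k\ge\tfrac b4\,\mathbb E\,e^{-r(x_k)}\ge ce^{-N_k/\beta}.
$$

Thus $e^{N_{k+1}/\beta}\ge e^{N_k/\beta}+c$. With $t_k=\log(k+1)$, this yields $N_k\ge\beta t_k-C$.

For any $t\ge0$, (7) and the inequality $q(u)\le e^{-u}$ give

$$
\mathbb E\big[\|x_{k+1}-t\mathbf 1\|^2\mid x_k\big]-\|x_k-t\mathbf 1\|^2\le\sum_jq(x_{k,j})\big[2b(x_{k,j}-t)+v+b^2\big]\le Ce^{-t}.\tag{11}
$$

Let $\Psi_k=\mathbb E\|x_k-t_k\mathbf 1\|^2$. Apply (11) with $t=t_k$, and then move the center to $t_{k+1}\mathbf 1$. This gives

$$
\begin{aligned}
\Psi_{k+1}-\Psi_k&\le Ce^{-t_k}+(t_{k+1}-t_k)\big[m(t_k+t_{k+1})-2N_{k+1}\big]\\
&\le Ce^{-t_k}+(t_{k+1}-t_k)(4\delta m\,t_{k+1}+C).
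\end{aligned}
$$

Summing, $\Psi_k\le4\delta m\,t_k^2+Ct_k$. Since $\delta$ can be arbitrarily small, the claim follows. ∎

### C. Proof of Theorem 1

Since $\pi_2=q+\pi_2^2$, (8) gives

$$
\mathrm{Reg}_\tau(K)=\frac P\eta N_K+P\Delta\sum_{k<K}\mathbb E\sum_j\pi_2(x_{k,j})^2.\tag{12}
$$

Lemma 2 handles the first term. We split the second according to the signs of $x_k$.

*States with $x\ge0$.* We claim that $e^{-\ell}\le U$. This is clear if $V\ge\delta mr$. Otherwise $V\le r/8$, and (7) gives $\ell\ge r-2\sqrt{rV}\ge r/4$. Then $U\ge e^{-\lambda\delta mr}\ge e^{-r/4}\ge e^{-\ell}$, as claimed. Hence

$$
\sum_j\pi_2(x_j)^2\le me^{-2\ell}\le me^{-\ell}U,
$$

and these states contribute $O(1)$ by Lemma 1.

For the other states, it suffices to bound the expected number of visits. If some $x_j\le0$, then (7) gives $4rV\ge r^2$. Thus $U\ge e^{\lambda'V}$, where $\lambda'=\lambda(1-4\delta m)$.

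*States with $x\le0$.* Here $V\ge m\ell$. Considering $\ell\le\log K$ and $\ell>\log K$ separately, we obtain

$$
\mathbb 1\{x\le0\}\le K^{(1-\lambda'm)_+}e^{-\ell}U+K^{-\lambda'm}U.
$$

By Lemma 1, the expected number of visits is at most $CK^{(1-\lambda'm)_+}$.

*Mixed states.* Here $V\ge\kappa\ell$ by homogeneity. Put $n=\min\{\tau,K\}$. Every stay in a mixed state begins immediately after a busy iteration. It ends by the next busy iteration or the next averaging. By (6), its expected length before time $K$ is at most

$$
2\min\{n,e^{\ell}\}\le2n^{(1-\lambda'\kappa)_+}e^{\lambda'\kappa\ell}\le2n^{(1-\lambda'\kappa)_+}U.
$$

The third bound of Lemma 1 shows that the expected number of visits is at most $Cn^{(1-\lambda'\kappa)_+}$.

Choosing the parameter of $U$ small enough proves (3). ∎

### D. Proof of Theorem 2

Let $x$ be mixed with $\ell(x)\ge1$. Put $u=r\mathbf 1-x$ and $S=\{j:x_j<0\}$. Then $\|u\|^2=4rV(x)$. Moreover, $u_j\ge r+1$ on $S$, and $u_j\le r-1$ outside $S$.

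For $j\in S$, the Cauchy–Schwarz inequality gives

$$
4r\le(r+1)^2\le u_j^2\le M_{jj}\|u\|^2\le4rh\,V(x).
$$

Thus $V(x)\ge1/h$.

Next, $u$ drops by at least 2 across each edge leaving $S$. Hence

$$
2\,\mathrm{cut}(G)\le\mathbf 1_S^\top\mathbf{La}\,u\le\sqrt{|S|}\,\|\mathbf{La}\,u\|_2,\qquad \|u\|_2\ge r\sqrt{|S|}.
$$

Every eigenvalue $\mu$ of $\mathbf{La}$ satisfies $(1-\epsilon\mu)^{-E}\ge e^{\epsilon E\mu}\ge1+(\epsilon E\mu)^2$. The last inequality holds because $(1+s^2)e^{-s}$ is nonincreasing. Therefore

$$
4rV(x)\ge\|u\|_2^2+(\epsilon E)^2\|\mathbf{La}\,u\|_2^2\ge2\epsilon E\,\|u\|_2\|\mathbf{La}\,u\|_2\ge4r\,\epsilon E\,\mathrm{cut}(G).\qquad∎
$$

### E. Proof of Theorem 3

Let $\tilde{\mathbb P}$ be the law obtained by changing the conditional mean of every increment from $bw$ to $-bw$. Each increment contributes a likelihood ratio $e^{\lambda\xi}$. On the history up to a bounded stopping time $T$, we therefore have

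$$
\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\big(\lambda\mathbf 1^\top(x_T-x_0)\big).\tag{13}
$$

**Part (a).** The first bound follows from (12) and Lemma 2. For the second, note that $-x_k$ has the same law under $\tilde{\mathbb P}$ as $x_k$ has under $\mathbb P$. By (13) and Lemma 2,

$$
\mathbb P(x_k<0)=\mathbb E\big[e^{-\lambda\mathbf 1^\top x_k}\mathbb 1\{x_k>0\}\big]\ge k^{-\lambda m-o(1)}.
$$

Summing over $K/2\le k<K$ proves the claim.

**Part (b).** Let $n=\min\{\tau,K\}$. Averaging does not affect $x_0,\dots,x_{n-1}$, so we may assume $\tau=\infty$ and $K=n$. Put $t=\frac13\log n$ and $\omega=\log^2t$, and fix a small $\delta\in(0,0.01)$. All estimates below are for large $t$.

Call an activation of agent $j$ *unusual* if $|x_j|>\ell(x)+\omega$. Call a state a *$y$-trap* if it has a negative entry and $\ell\ge y$.

*Step 1: singling out agent $i$.* We show that, with probability $e^{-o(t)}$, the process reaches by time $\lceil e^t\rceil$ a state $z$ with

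$$
|z_j-t|\le\delta t\ \text{ for all }j,\qquad z_j\ge z_i+t^{1/4}\ \text{ for }j\ne i.\tag{14}
$$

Let $\alpha=\delta/(4\sqrt m)$, $n_1=\lceil e^{(1-\alpha)t}\rceil$ and $n_2=\lceil e^t\rceil$. By (11), the process

$$
\|x_k-t\mathbf 1\|^2+C(n_2-k)e^{-t}
$$

is a nonnegative supermartingale on $[n_1,n_2]$. By Lemma 2, its initial expectation is $(m\alpha^2+o(1))t^2$. The maximal inequality shows that, with probability at least $3/4-o(1)$, we have $\|x_k-t\mathbf 1\|\le\delta t/2$ throughout this interval.

The sum of agent $i$'s increments before time $k$ is $(M^{-1}x_k)_i$. By Lemma 2, this sum changes between $n_1$ and $n_2$ with probability $1-o(1)$. In that case, let $T\in[n_1,n_2)$ be the first iteration of the interval in which $i$ is active. By (6) and (8), the expected number of unusual activations before $n_2$ is at most $Ce^{-\omega}N_{n_2}=o(1)$.

Thus, with probability at least $1/2$, the time $T$ exists, $\|x_T-t\mathbf 1\|\le\delta t/2$, and $x_{T,i}\le\min_jx_{T,j}+\omega$. This event is determined by the past and the weights at iteration $T$. Given these, with probability at least $e^{-Ct^{2/3}}$,

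$$
-2t^{1/3}\le\xi_{T,i}\le-t^{1/3},\qquad |\xi_{T,j}|\le1\ \text{ for }j\ne i.
$$

Then $z=x_{T+1}$ satisfies $z_j-z_i\ge(h-h')t^{1/3}-\omega-2$ for $j\ne i$, and (14) follows.

*Step 2: typical paths under $\tilde{\mathbb P}$.* Restart the process at such a state $z$. Write $x=z-M\nu$, where $-\nu$ is the sum of the increments since the restart. During the first $J=\lceil t^2\rceil$ busy iterations, the following hold with $\tilde{\mathbb P}$-probability $1-o(1)$, uniformly in $z$.

1. No activation is unusual.
2. Every increment has absolute value at most $\omega$. Any $l$ consecutive nonzero increments of one agent sum to at most $\omega-lb/(2P)$.
3. From each state with $\ell\le3t/2$, the next busy iteration comes within $e^{7t/4}$ iterations.

Properties 1 and 3 follow from (6) and a union bound. For property 2, use Gaussian tails and the inequality $\tilde{\mathbb E}[e^{\lambda\xi/2}\mid w]\le e^{-\lambda b/(4P)}$ for $w>0$. Each of the at most $mJ^2$ blocks then fails with probability at most $e^{-\lambda\omega/2}$.

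We now argue deterministically on this event. Over any time interval, no $\nu_j$ decreases by more than $\omega$, and no $x_j$ increases by more than $\omega$. Moreover, $\mathbf 1^\top\nu\ge cJ-m\omega$ after $J$ busy iterations, so every threshold of order $t$ is crossed before then.

As long as only $i$ has been active, every $j\ne i$ satisfies

$$
x_j-x_i=z_j-z_i+(h-M_{ji})\nu_i\ge t^{1/4}-\omega>\omega.
$$

By property 1, no other agent can then become active while $x_i\ge0$. Hence only $i$ is active before the first time $k_0$ with $x_i<0$. At that time,

$$
\mathbf 1^\top\nu=\nu_i\le(1+\delta)t/h+\omega.\tag{15}
$$

*Step 3: reaching a trap.* We claim that a $y$-trap is reached with $\mathbf 1^\top\nu\le B+\omega$, for each of the following pairs:

$$
\text{(I)}\quad y=\Big(\frac{h-h'}{h+h'}-2\delta\Big)t,\quad B=\frac{(1+\delta)t+y}{h};\qquad\qquad\text{(II)}\quad y=\frac{ht}{20},\quad B=\frac{3t}{2h}.
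$$

In (I), take $\delta$ small enough that $y>0$. While only $i$ has been active and $\nu_i\le B+\omega$, every $j\ne i$ satisfies

$$
x_j\ge(1-\delta)t-h'(B+\omega)\ge y+\delta t-\omega.
$$

Also, $x_i>-y$ implies $\nu_i\le B$. By property 1, $i$ remains the only active agent until $x_i\le-y$. At that time $\nu_i\le B+\omega$, and the state is a $y$-trap.

In (II), let $k_1$ be the first time at which $\mathbf 1^\top\nu>B$. By (15), $k_1>k_0$. Suppose that no $y$-trap occurs in $[k_0,k_1)$. Since $x_i\le\omega$ on this interval, we have $\ell<y$ throughout it. Let $\mathcal A$ be the set of agents that are active during the interval. By property 1, each $j\in\mathcal A$ has $|x_j|\le y+\omega$ at all of its activations there.

At time $k_1$, we have $\|\nu\|_1\le B+O(\omega)$. For every $j\in\mathcal A$,

$$
(M\nu)_j=z_j-x_j\ge(1-\delta)t-y-2\omega\ge D:=0.94\,t.
$$

Use $\|M\nu\|_1\le\|\nu\|_1$ and $M_{jl}\le\sqrt{hM_{jj}}$ to obtain

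$$
|\mathcal A|\le(1+o(1))\frac BD,\qquad \frac1{M_{jj}}\le(1+o(1))\frac{hB^2}{D^2}\quad\text{for }j\in\mathcal A.
$$

Between the first and last activations of $j$ in the interval, $x_j$ falls by at most $2y+2\omega$. It falls by at least $M_{jj}$ times the increase of $\nu_j$, minus $\omega$. Including the last increment, $\nu_j$ therefore increases by at most $(2y+3\omega)/M_{jj}+\omega$ over the interval. Summing over $\mathcal A$ and using (15), at time $k_1$ we get

$$
\mathbf 1^\top\nu\le1.01\,\frac th+(1+o(1))\frac{2yhB^3}{D^3}\le1.42\,\frac th<B.
$$

This contradicts the definition of $k_1$ and proves the claim.

*Step 4: the regret.* Before the first $y$-trap, every state has $\ell\le3t/2$. By property 3, the trap is reached within $Je^{7t/4}\le e^{2t}$ iterations of the restart. Thus, with $\tilde{\mathbb P}$-probability at least $1/2$, a $y$-trap is reached within this time and with $\mathbf 1^\top\nu\le B+\omega$. By (13), the same event has $\mathbb P$-probability at least $\frac12e^{-\lambda(B+\omega)}$.

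By (6), with probability at least $1/2$, none of the next $\lfloor e^y/(2mP)\rfloor$ iterations is busy. Each of them costs regret at least $P\Delta/2$, and all of them occur before time $n=e^{3t}$. Combining this with Step 1 and the strong Markov property gives

$$
\mathrm{Reg}_\tau(K)\ge e^{\,y-\lambda B-o(t)}.
$$

In (I), $B/y\to2/(h-h')$ as $\delta\to0$. In (II), $B/y=30/h^2$. If $\lambda\bar\kappa<1$, one of the two choices makes $y-\lambda B$ a positive multiple of $t=\frac13\log n$. This proves (b). ∎
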